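# Accelerated proximal gradient with ℓ_{ε,p} smoothing can diverge for every 1 < p < 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the accelerated proximal gradient (APG) method for least-absolute recovery when each absolute residual $|e|$ is replaced by $(|e|^p+\varepsilon^p)^{1/p}$, as proposed by Sun et al. For $1<p<2$ the smoothed gradient is only Hölder continuous, and the standard error bound contains a term that grows linearly with the iteration count. We show that this growth occurs on a single finite-dimensional problem. Given any $M\times N$ sensing matrix of full row rank with $M\ge2$ and $N\ge M+5$, any $\varepsilon>0$ and any constant step size, we construct a convex, Lipschitz, coercive regularizer and a starting point for which the objective values of exact APG tend to infinity linearly. If $N\ge M+6$ and the step lies in the range proposed by Sun et al., optimal tuning needs $\Theta(\varsigma^{-2p/(3p-2)})$ iterations for small accuracy $\varsigma$ in the worst case over convex regularizers. For the preconditioned version of the method, the growth lasts for any prescribed finite number of iterations with the $\ell_1$ penalty, eight measurements and a suitable starting point. These results disprove the published $O(1/\varsigma)$ guarantee for $1<p<2$.

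**Keywords:** Robust sparse recovery; Smoothing method; Proximal gradient; Error accumulation

## 1. Introduction

### 1.1. Background

Sparse recovery under impulsive noise is often formulated as

$$\min_x F(x)=\|Ax-y\|_1+g(x),\qquad A\in\mathbb R^{M\times N},\tag{1}$$

with a convex regularizer $g$. Sun et al. [1] replace each absolute value by $\phi(t)=(|t|^p+\varepsilon^p)^{1/p}$, where $p>1$. The resulting objective $F_\varepsilon$ satisfies $F\le F_\varepsilon\le F+M\varepsilon$. They minimize it by APG, also known as FISTA [2]. With $\psi=\phi'$ applied entrywise, the iteration is

$$\begin{aligned}\bar x^k&=x^{k-1}+\beta_k(x^{k-1}-x^{k-2}),\\ x^k&=\arg\min_x\Big\{g(x)+\langle A^T\psi(A\bar x^k-y),x\rangle+\tfrac12\langle x-\bar x^k,H(x-\bar x^k)\rangle\Big\}.\end{aligned}\tag{2}$$

Here $t_0=t_1=1$, $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$ for $k\ge1$, and $\beta_k=(t_{k-1}-1)/t_k$. Since $\beta_1=0$, only $x^0$ has to be supplied. Two matrices are proposed in [1]. The first is $H=LI$ with $L\ge(p-1)\|A\|^2/\varepsilon$, and we call such $L$ *admissible*. The second is $H=(p-1)A^T\mathrm{diag}(\varepsilon_m)^{-1}A$, where each row may have its own $\varepsilon_m$.

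Theorem 2 of [1] states that $O(1/\varsigma)$ iterations give accuracy $\varsigma$. Its justification is the bound $\phi''\le(p-1)/\varepsilon$. However,

$$\phi''(t)=(p-1)|t|^{p-2}\varepsilon^p(|t|^p+\varepsilon^p)^{1/p-2}.\tag{3}$$

The bound therefore holds for $p\ge2$, but $\phi''$ is unbounded for $p<2$. The latter range is of interest, since $p=1.5$ gives the smallest errors in [1, Fig. 7], where the smoothing is used inside an ADMM solver.

For Hölder gradients, Devolder, Glineur and Nesterov [3] bound the error of fast gradient methods by $O(LR^2/k^2+k\delta)$. Here $R$ is the initial distance to a solution and $\delta$ measures the failure of the descent inequality. Balancing the two terms gives the optimal rate for the Hölder class in high dimension [4,5]. The necessity of error accumulation is deduced in [3] from black-box complexity bounds, whose hard instances have a dimension that grows with the number of iterations. Those bounds say nothing about a fixed problem or about the separable function $\phi$. Other works prove convergence under decaying errors [6,7], or exhibit bounded cycles of momentum methods [8,9].

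This leaves a natural question. For $p<2$, does the singularity of $\phi''$ merely make (2) oscillate near the solution, or can the error really accumulate without bound?

### 1.2. Contributions

We answer this question for every $1<p<2$.

First, we prove that APG can diverge to infinity at the full rate $k\delta$ on one convex, coercive problem (Theorem 1). Gradients and proximal steps are exact, and two measurements and seven unknowns suffice. The regularizer and the starting point are constructed for the given data and step size. We know of no earlier fixed finite-dimensional example in which FISTA with a Hölder gradient attains its accumulation term at every iteration.

Second, for admissible steps and full-row-rank $A$ with $M\ge2$ and $N\ge M+6$, we determine the worst case over convex regularizers up to constants (Theorem 2). The optimal iteration exponent is $2p/(3p-2)$, which equals $6/5$ at $p=1.5$. The high-dimensional black-box rate is thus attained by APG already with eight unknowns.

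Finally, we transfer the construction to $g=\|x\|_1$ and the exact parameter choice of [1, Theorem 2], over any finite horizon and from a suitable starting point (Theorem 3).

### 1.3. Outline and notation

Section 2 constructs three auxiliary sequences. Section 3 combines them and gives the convergence analysis. Section 4 treats the $\ell_1$ penalty and related algorithms, and Section 5 concludes.

Throughout, $1<p<2$, $\nu=p-1$ and $\psi_0(t)=\mathrm{sign}(t)|t|^\nu$. Unmarked norms are Euclidean or spectral. For any sequence $v_k$ we write $\bar v_k=v_{k-1}+\beta_k(v_{k-1}-v_{k-2})$. From $t_k\ge(k+1)/2$ and $0\le t_k-t_{k-1}\le1$ we have

$$0\le\beta_k\le1,\qquad 1-\beta_k\le4/k.\tag{4}$$

For $A$ of full row rank, $A^\dagger$ is its pseudoinverse and $\chi=\|A\|\|A^\dagger\|$ is its condition number. We set

$$G=\sqrt M\|A\|,\qquad\theta=\frac{\|A\|^2}{L\varepsilon},\qquad\delta=M\varepsilon\min\{1,\theta\}^{p/(2-p)}.$$

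Admissibility means $\theta\le1/\nu$. The positive constants $c,C$ may change from line to line and depend only on $p$ and $\chi$.

## 2. Auxiliary sequences

For $H=LI$, iteration (2) is equivalent to

$$\gamma_k:=L(\bar x^k-x^k)-A^T\psi(A\bar x^k-y)\in\partial g(x^k).\tag{5}$$

We choose the points $x^k$ and values $v_k$ first. We then obtain $g$ from the affine functions $v_k+\langle\gamma_k,x-x^k\rangle$, which requires the *slacks*

$$v_j-v_k-\langle\gamma_k,x^j-x^k\rangle$$

to be nonnegative. This interpolation principle is due to Rockafellar [10] and underlies the worst-case constructions in [9,11].

Slacks add over orthogonal blocks of coordinates. An outward spiral will have negative slack between nearby times, and an oscillation of the residuals will compensate for it. A third block handles the first iterations.

### 2.1. A periodic oscillation of two residuals

**Proposition 1.** *For every even $P\ge2$ there are $P$-periodic sequences $s_k\in\mathbb R^2$ and $e_k\in\mathbb R$ such that*

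$$e_j-e_k+\langle\psi_0(2s_{k-1}-s_{k-2}),s_j-s_k\rangle\ge1\qquad\text{if }j\not\equiv k\pmod P.\tag{6}$$

**Proof.** Let $u_k\in\{1,\dots,P\}$ be congruent to $k$ modulo $P$. For a large number $B$, put

$$a_k=2B-u_k,\qquad b_k=\tfrac12\big(a_{k-1}+u_{k+1}^{1/\nu}\big),\qquad e_k=\tfrac12u_k^2-(3B)^\nu(b_k-B).$$

Let $s_k=(a_k,b_k)$ for odd $k$ and $s_k=(b_k,a_k)$ for even $k$. All estimates below are for $B\to\infty$, so $b_k=B+O(1)$.

In the coordinate where $s_k$ equals $a_k$, the vector $2s_{k-1}-s_{k-2}$ has entry $2b_{k-1}-a_{k-2}=u_k^{1/\nu}$. In the other coordinate its entry is $2a_{k-1}-b_{k-2}=3B+O(1)$. The corresponding values of $\psi_0$ are $u_k$ and $(3B)^\nu+O(B^{\nu-1})$.

If $j-k$ is even, the left side of (6) equals

$$\tfrac12(u_j^2-u_k^2)-u_k(u_j-u_k)+O(B^{\nu-1})=\tfrac12(u_j-u_k)^2+o(1)\ge2-o(1).$$

If $j-k$ is odd, it equals $(3B)^\nu B+O(B)$, which tends to infinity. Hence (6) holds for large $B$. □

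The assumption $p<2$ enters through $B^{\nu-1}\to0$. At each step, one residual is evaluated where $\psi_0$ is steep and the other where it is almost flat.

### 2.2. An outward spiral

**Proposition 2.** *There are absolute constants $C_0\ge1$ and $k_1$, an even integer $P$, points $w_k\in\mathbb R^4$ with $\|w_k\|\le2k$ for $k\ge0$, and affine functions $\ell_k$ with uniformly bounded gradients $\nabla\ell_k=\bar w_k-w_k$, such that:*

*(i) $\ell_k(w_k)/k\to3$ and $\ell_k(0)\to-\infty$;*

*(ii) $\ell_j(w_j)-\ell_k(w_j)\ge-C_0$ for all $j,k\ge1$;*

*(iii) $\ell_j(w_j)-\ell_k(w_j)\ge1$ if $j\ge1$, $k\ge k_1$ and $|j-k|\ge P$.*

The proof is given in Appendix A. The spiral turns in two planes with frequency ratio $\sqrt2$. This prevents the close returns that would violate (iii).

### 2.3. A transient for the first iterations

**Proposition 3.** *For every integer $k_0\ge2$ there are real sequences $z_k,h_k$ that vanish for $k>k_0$, with $h_k\ge1$ for $1\le k\le k_0$, such that*

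$$h_j-h_k-(\bar z_k-z_k)(z_j-z_k)\ge0\qquad(j,k\ge1).$$

*The left side is at least $1/2$ if $k\le k_0$ and $j\ne k$.*

**Proof.** For $1\le k\le k_0$ put $z_k=\bar z_k-(k_0+2-k)$, and choose $z_0$ so that $z_{k_0}=1$. Then $z_0>\dots>z_{k_0}$, with gaps at least $2$. Set $z_k=0$ for $k>k_0$. For these indices, $\bar z_k-z_k\le1$.

Define a convex piecewise linear function $h$ on $[0,z_0]$ by $h(0)=0$, slope $1$ on $[0,1]$, and slope $k_0+5/2-k$ on $[z_k,z_{k-1}]$. Put $h_k=h(z_k)$.

For $k>k_0$, the claim follows from $h(z)\ge z$. For $k\le k_0$, the number $\bar z_k-z_k$ lies between the one-sided slopes of $h$ at $z_k$, at distance at least $1/2$ from each. The left side is therefore at least $|z_j-z_k|/2$. □

## 3. Convergence analysis

In this section $H=LI$.

### 3.1. The upper bound

The following estimate is the argument of [3] applied to the recursion of [2]. We include it to fix the dependence on the parameters.

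**Lemma 1.** *Let $g$ be convex and $L$ admissible. If $x^*$ minimizes $F$ and $\|x^0-x^*\|\le R$, then*

$$F(x^k)-F(x^*)\le\frac{2LR^2}{(k+1)^2}+Ck\delta+M\varepsilon.\tag{7}$$

**Proof.** By (3), $|\psi(t)-\psi(t')|\le2(|t-t'|/\varepsilon)^\nu$. Hence

$$\phi(t+d)-\phi(t)-\psi(t)d\le2\varepsilon|d/\varepsilon|^p\le\frac{d^2}{2\theta\varepsilon}+2\varepsilon(4\theta)^{p/(2-p)}.$$

Summing over the rows gives the descent inequality with constant $L$ and additive error $C\delta$. Together with (5) and convexity, this yields, for every $u$,

$$F_\varepsilon(x^k)\le F_\varepsilon(u)+\tfrac L2\big(\|u-\bar x^k\|^2-\|u-x^k\|^2\big)+C\delta.$$

Take $u=(1-1/t_k)x^{k-1}+x^*/t_k$. Put $\Delta_k=F_\varepsilon(x^k)-F_\varepsilon(x^*)$ and $q_k=t_kx^k-(t_k-1)x^{k-1}-x^*$. Then

$$t_k^2\Delta_k+\tfrac L2\|q_k\|^2\le(t_k^2-t_k)\Delta_{k-1}+\tfrac L2\|q_{k-1}\|^2+Ct_k^2\delta.$$

The coefficient $t_k^2-t_k$ is zero for $k=1$ and equals $t_{k-1}^2$ afterwards. Summation gives $\Delta_k\le LR^2/(2t_k^2)+Ck\delta$. Finally, use $F\le F_\varepsilon\le F+M\varepsilon$. □

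### 3.2. Divergence on a fixed problem

**Theorem 1.** *Let $1<p<2$, and let $A$ have full row rank with $M\ge2$ and $N\ge M+5$. For every $y\in\mathbb R^M$, $\varepsilon>0$ and $L>0$, there are a convex, Lipschitz, coercive function $g$ and a point $x^0$ with the following properties. The functions $F$ and $F_\varepsilon$ have the same unique minimizer $x^*$, and $\|x^0-x^*\|\le C\sqrt{\delta/L}$. For every $k\ge1$, the iterates of (2) satisfy*

$$F(x^k)-F(x^*)\ge c\delta k,\qquad F_\varepsilon(x^k)-F_\varepsilon(x^*)\ge c\delta k.\tag{8}$$

**Proof.** *Step 1: the trajectory.* Take $P,w_k,\ell_k$ from Proposition 2, and take $s_k,e_k$ from Proposition 1 with this $P$. Put $\tau=1/(4C_0)$ and $n=\lfloor M/2\rfloor$.

Let $E:\mathbb R^2\to\mathbb R^M$ repeat its argument $n$ times, followed by a zero if $M$ is odd. Let $U:\mathbb R^5\to\ker A$ be a linear isometry. We will choose constants $\kappa_0\in(0,1]$, $k_0$ and $\Lambda$ in this order. Set

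$$\kappa=\kappa_0\min\{1,\theta\}^{1/(2-p)},\qquad\mu=n\varepsilon\kappa^p.$$

Thus $\kappa_0^p\delta/3\le\mu\le\delta$. With $z_k,h_k$ from Proposition 3, define $x^*=A^\dagger y$ and

$$\begin{aligned}x^k&=x^*+\kappa\varepsilon A^\dagger Es_k+\sqrt{\mu/L}\;U\big(\sqrt\tau\,w_k,\sqrt\Lambda\,z_k\big)&&(k\ge0),\\ v_k&=\mu\big(e_k+\tau\ell_k(w_k)+\Lambda h_k\big)&&(k\ge1).\end{aligned}\tag{9}$$

Define $\gamma_k$ by the formula in (5). We treat $*$ as an additional index, for which $v_*,s_*,e_*,w_*,z_*,h_*$ are all zero.

*Step 2: the slacks.* We have $Ax^k-y=\kappa\varepsilon Es_k$. Moreover,

$$\psi(\kappa\varepsilon t)=\kappa^\nu\psi_\kappa(t),\qquad\psi_\kappa(t):=\psi_0(t)\big(1+|\kappa t|^p\big)^{-\nu/p}.$$

The range of $A^\dagger$ is orthogonal to $\ker A$. For $k\ge1$, and for $j\ge1$ or $j=*$, it follows that

$$D(j,k):=\frac{v_j-v_k-\langle\gamma_k,x^j-x^k\rangle}{\mu}=D_s(j,k)+\tau D_w(j,k)+\Lambda D_z(j,k).$$

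Here $D_z$ is the expression in Proposition 3. The spiral term is $D_w(j,k)=\ell_j(w_j)-\ell_k(w_j)$, with $D_w(*,k)=-\ell_k(0)$. The remaining term is

$$D_s(j,k)=e_j-e_k+\langle\psi_\kappa(\bar s_k),s_j-s_k\rangle-\frac{L\kappa^2\varepsilon^2}{\mu}\big\langle A^\dagger E(\bar s_k-s_k),A^\dagger E(s_j-s_k)\big\rangle.$$

Its last summand is controlled by

$$\frac{L\kappa^2\varepsilon^2}{\mu}\|A^\dagger E\|^2\le\frac{\chi^2\kappa^{2-p}}{\theta}\le\chi^2\kappa_0^{2-p}.\tag{10}$$

As $\kappa\to0$, $\psi_\kappa\to\psi_0$ uniformly on bounded sets. Also, $\bar s_k-(2s_{k-1}-s_{k-2})\to0$ by (4). Proposition 1 therefore gives $\kappa_0$ and $k_2$, depending only on $p$ and $\chi$, such that

$$D_s(j,k)\ge\tfrac12\qquad\text{if }k\ge k_2\text{ and }j\not\equiv k\pmod P.$$

For $j\equiv k\pmod P$ we have $D_s(j,k)=0$ exactly. In all cases, including $j=*$, we have $|D_s|\le C$.

*Step 3: positivity.* By Proposition 2(i), we can choose $k_0\ge\max\{2,k_1,k_2\}$ so that, for all $k>k_0$,

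$$D_s(*,k)-\tau\ell_k(0)\ge\tau,\qquad e_k+\tau\ell_k(w_k)\ge\tau k.$$

Let $k>k_0$ and $j\ne k$. Since $D_z\ge0$, there are three cases:

- If $j\equiv k\pmod P$, Proposition 2(iii) gives $D(j,k)\ge\tau$.
- If $j\not\equiv k\pmod P$, Proposition 2(ii) gives $D(j,k)\ge\frac12-\tau C_0=\frac14\ge\tau$.
- If $j=*$, the choice of $k_0$ gives $D(j,k)\ge\tau$.

For $k\le k_0$, the sum $D_s+\tau D_w$ is bounded below uniformly in $j$. For these $k$ we also have $h_k\ge1$, and $D_z(j,k)\ge1/2$ whenever $j\neq k$. A sufficiently large $\Lambda$ therefore ensures, for all $k\ge1$,

$$D(j,k)\ge\tau\quad(j\ne k),\qquad v_k\ge\tau\mu\max\{k,k_0\}.\tag{11}$$

*Step 4: the regularizer.* By (9) and (10),

$$\|x^k-x^*\|\le C(k+1)\sqrt{\mu/L}.$$

Hence there is $\vartheta>0$ with $\vartheta\|x^k-x^*\|\le v_k$ for all $k\ge1$. Define

$$g(x)=\max\Big\{\vartheta\|x-x^*\|,\ \sup_{k\ge1}\big[v_k+\langle\gamma_k,x-x^k\rangle\big]\Big\}.$$

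The vectors $\gamma_k$ are bounded, and every affine piece is negative at $x^*$ by (11). Thus $g$ is finite, convex, Lipschitz and coercive, and its only zero is $x^*$.

Again by (11), $g(x^k)=v_k$ and $\gamma_k\in\partial g(x^k)$. By (5), the sequence (9) is therefore the APG sequence. Since $Ax^*=y$, the point $x^*$ also minimizes both loss functions. Both errors in (8) are consequently at least $v_k\ge\tau\mu k$. □

**Remark 1.** The integer $k_0$ may be enlarged without changing $\tau$ or $\mu$. This affects only $\Lambda$ and the constant in the bound on $\|x^k-x^*\|$. The initialization $x^0=0$ of [1, Table 1] is obtained by translating $g$ and $y$.

### 3.3. The exact iteration complexity

Fix $A$ and $y$. Let $\mathcal P(R)$ be the set of pairs $(g,x^0)$ such that $g:\mathbb R^N\to\mathbb R$ is convex and $F$ has a minimizer within distance $R$ of $x^0$. The constants in $\asymp$ depend only on $p$ and $\chi$.

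**Theorem 2.** *Let $1<p<2$, and let $A$ have full row rank with $M\ge2$ and $N\ge M+6$.*

*(i) If $L$ is admissible and $M\varepsilon\le cGR$, then for every $k\ge1$,*

$$\sup_{\mathcal P(R)}\big[F(x^k)-\min F\big]\asymp\frac{LR^2}{k^2}+k\delta+M\varepsilon.$$

*(ii) Let $\varsigma\le cGR$. Let $k_\varsigma$ be the least $k$ for which some $\varepsilon>0$ and some admissible $L$ guarantee $\min_{j\le k}F(x^j)-\min F\le\varsigma$ on all of $\mathcal P(R)$. Then*

$$k_\varsigma\asymp(GR/\varsigma)^{2p/(3p-2)}.$$

**Proof.** We use two families of instances.

The first exhibits the smoothing bias. Put $r=\min\{\varepsilon,GR/(\chi M)\}$, and take

$$g(x)=-\psi(r)\langle\mathbf 1,Ax-y\rangle,\qquad x^0=A^\dagger(y+r\mathbf 1).$$

The point $A^\dagger y$ minimizes $F$ and lies within distance $R$ of $x^0$. The point $x^0$ minimizes $F_\varepsilon$, so the iterates do not move. Their error is

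$$Mr(1-\psi(r))\ge c\min\{M\varepsilon,GR\}.\tag{12}$$

For the second family, assume $M\varepsilon\le cGR$, and fix an integer $m\ge1$ and a unit vector $e\in\ker A$. Apply Theorem 1 on $e^\perp$. In the coordinate $\xi=\langle e,x\rangle$, add the penalty $LR|\xi|/(4m^2)$ and start at $\xi_0=R/2$. A linear slope of this kind is the usual example for the $1/k^2$ term [11].

Since $\delta/L\le\theta(M\varepsilon/G)^2$, this instance belongs to $\mathcal P(R)$ when $c$ is small. The two blocks evolve independently. Induction using $\beta_j\le1$ gives $\xi_j\ge R/2-j^2R/(4m^2)$ for $j\le m$. Therefore

$$F(x^j)-\min F\ge c\delta j+\frac{LR^2}{16m^2}\,\mathbf 1_{\{j\le m\}}\qquad(j\ge0).\tag{13}$$

Part (i) follows from (7), (12) and (13) with $m=k$.

For (ii), put $K=GR/\varsigma$ and $X=L\varsigma/G^2$, and suppose the guarantee holds after $k$ iterations. By (12), $M\varepsilon\le C\varsigma$. Since $\theta=G^2/(LM\varepsilon)\le1/\nu$ and $p/(2-p)>1$, this implies

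$$X\ge c,\qquad\delta\ge c\varsigma X^{-p/(2-p)}.$$

Let $Q=K\sqrt X/4$, which exceeds $1$ for large $K$. Apply (13) with $m=\lceil Q\rceil-1$. No iterate with $j\le m$ has accuracy $\varsigma$. Hence $k\ge Q$ and $c\delta Q\le\varsigma$. The last inequality gives $\sqrt X\ge cK^{(2-p)/(3p-2)}$, so

$$k\ge Q\ge cK^{2p/(3p-2)}.$$

Conversely, take $M\varepsilon=\varsigma/3$, $X=C_1K^{2(2-p)/(3p-2)}$ and $k=\lceil K\sqrt{6X}\rceil$. For a sufficiently large constant $C_1$, the resulting $L$ is admissible and each term in (7) is at most $\varsigma/3$. □

## 4. Extensions

### 4.1. The ℓ₁ penalty

We now use the preconditioned matrix $H$. Theorem 2 of [1] prescribes $\sum_m\varepsilon_m=2M\varepsilon_{\min}=\varsigma/2$. It asserts that accuracy $\varsigma$ is reached within

$$\max\Big\{4\sqrt{M(p-1)}\,\|A(x^0-x^*_\varepsilon)\|/\varsigma-1,\ 1\Big\}\tag{14}$$

iterations, where $x^*_\varepsilon$ minimizes the smoothed objective.

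**Theorem 3.** *Let $1<p<2$, $\varsigma>0$ and $T\ge1$. Take*

$$M=8,\qquad\varepsilon_1=\dots=\varepsilon_7=\varsigma/32,\qquad\varepsilon_8=9\varsigma/32,$$

*together with $g=\|x\|_1$ and $H=(p-1)A^T\mathrm{diag}(\varepsilon_m)^{-1}A$. There are $A\in\mathbb R^{8\times(T+2)}$, $y$ and $x^0$ such that $\|A(x^0-x^*_\varepsilon)\|\le C\varsigma$ and*

$$F(x^k)-\min F>\varsigma\max\{1,ck\}\qquad(1\le k\le T).$$

*The constants depend only on $p$.*

**Proof.** Run the construction of Theorem 1 with the matrix $[I_2\ 0]\in\mathbb R^{2\times7}$, zero data, $\varepsilon=\varsigma/32$ and $L=\nu/\varepsilon$. Denote its points by $\xi_j$, with $\xi_*=0$. By Remark 1, we may assume

$$\|\xi_0\|\le C\varsigma,\qquad v_k\ge2\varsigma\max\{1,ck\}.$$

Let $J=\{0,1,\dots,T,*\}$ and $\gamma_*=0$. By (11), a sufficiently large value $v_0$ gives

$$v_j-v_k-\langle\gamma_k,\xi_j-\xi_k\rangle>0\qquad(j,k\in J,\ k\ne0,\ j\ne k).\tag{15}$$

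Put $I_k=v_k-\langle\gamma_k,\xi_k\rangle$ and $d=(0,0,1,1,1,1,1)^T$. For a large number $\Omega$, define vectors in $\mathbb R^8$ by

$$y=(-\Omega d,\ \Omega^2),\qquad V_j=(\xi_j,\ \Omega^2+r_j),$$

where the scalars $r_j$ are still to be chosen. Let $\psi$ act with parameter $\varepsilon_m$ in row $m$, and set

$$\Gamma_k=\nu\,\mathrm{diag}(\varepsilon_m)^{-1}(\bar V_k-V_k)-\psi(\bar V_k-y)\quad(1\le k\le T),\qquad\Gamma_*=-\psi(V_*-y).$$

Take $r_0=0$. Choose $r_1,\dots,r_T$ successively so that the eighth entry of $\Gamma_k$ equals $(\Omega+I_k)/\Omega^2$. Each of these equations is linear in $r_k$. Choose $r_*$ so that the eighth entry of $\Gamma_*$ equals $1/\Omega$.

As $\Omega\to\infty$, every $r_j$ tends to zero, because $\psi$ is a continuous increasing bijection onto $(-1,1)$ with $\psi(0)=0$. The first seven entries of $\Gamma_k$ tend to $\gamma_k-d$. Hence

$$\langle\Gamma_k,V_j\rangle=\Omega+I_k+\langle\gamma_k-d,\xi_j\rangle+o(1).$$

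Put $\omega_k=\langle\Gamma_k,V_k\rangle$ for $k\ne0$, and $\omega_0=\Omega+v_0-\langle d,\xi_0\rangle$. Then $\omega_j=\Omega+v_j-\langle d,\xi_j\rangle+o(1)$ for every $j$. For large $\Omega$, (15) gives

$$0<\langle\Gamma_k,V_j\rangle<\omega_j\qquad(j\ne k).\tag{16}$$

Let $A$ have columns $V_j/\omega_j$, $j\in J$. Let $x^j$ have entry $\omega_j$ in position $j$ and zeros elsewhere, so that $Ax^j=V_j$. By (16), $A^T\Gamma_k\in\partial\|x^k\|_1$. For $1\le k\le T$, this is the optimality condition of (2). For $k=*$, it says that $x^*$ minimizes the smoothed objective.

These minimizers are unique. Indeed, strict convexity in $Ax$ determines $Ax$, and (16) then forces the support to be $\{k\}$. Finally,

$$\|A(x^0-x^*)\|=\|\xi_0\|+o(1),\qquad F(x^k)-F(x^*)=|\xi_{k,1}|+|\xi_{k,2}|+v_k+o(1).$$

A sufficiently large $\Omega$ proves the claim. □

The parameters in Theorem 3 satisfy the prescription of [1], and (14) is bounded independently of $T$. Thus [1, Theorem 2] is false for every $1<p<2$. The same conclusion holds with $x^0=0$ after translating the penalty and the data.

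### 4.2. Related algorithms

The proof of Theorem 1 uses only (4) and $\beta_1=0$, and the constant $4$ may be replaced by any fixed number. Divergence therefore also occurs for $\beta_k=(k-1)/(k+a-1)$ with any $a>0$. The constants then depend on $a$ as well.

The theorem also holds, for the objective being minimized, when $\phi(t)$ is replaced by $|t|^p/(p\varepsilon^\nu)$. In that case $\psi_\kappa=\psi_0$ and the proof is otherwise unchanged. It thus applies to the $\ell_p^p$ loss. For structured Hölder problems, Xin and Deng [12] avoid the unbounded curvature by an additional Huber-type smoothing.

Our results concern APG with a constant step. They do not cover the monotone APG or the ADMM variant used in [1].

## 5. Conclusion

The exponent $p=2$ separates two behaviours of APG with $\ell_{\varepsilon,p}$ smoothing. For $p\ge2$, the gradient is Lipschitz continuous and admissible steps give the usual convergence. For $1<p<2$ and every constant step size, there is a convex problem with two measurements and seven unknowns on which the objective grows linearly forever. With admissible steps, the optimal worst-case iteration exponent over convex regularizers is $2p/(3p-2)$. These are worst-case results with constructed regularizers or matrices, and they do not assert that divergence is typical. Whether the same exponent holds for $g=0$ and $H=LI$ remains open.

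## Appendix A. Proof of Proposition 2

Identify $\mathbb R^4$ with $\mathbb C^2$ under the real inner product. For an integer $b\ge2$ and $\alpha\in\{1,\sqrt2\}$, put

$$\rho(t)=(\sqrt t-b)_+^2,\qquad W_\alpha(t)=\rho(t)e^{2i\alpha\sqrt t},\qquad w_k=\big(W_1(k),W_{\sqrt2}(k)\big).$$

Then $\|w_k\|\le2k$. Write the corresponding components of $\bar w_k-w_k$ as $\alpha^2\zeta_{k,\alpha}$.

*Step 1: the slopes.* In this step each $O(\cdot)$ denotes a real quantity, with a constant independent of $b$.

The function $\rho$ is $C^1$ and piecewise smooth. It satisfies $0\le\rho\le t$, $0\le\rho'\le1$, $0\le\rho''\le1/(2t)$ and $|(\rho/t)'|\le1/t$. For $k>b^2$ and $t\in[k-2,k]$, we have

$$e^{2i\alpha(\sqrt t-\sqrt k)}=1+O(1/k)+iO(k^{-1/2}).$$

Differentiating $W_\alpha$ therefore gives

$$\begin{aligned}e^{-2i\alpha\sqrt k}\,W_\alpha'(t)&=O(1)+iO(k^{1/2}),\\ e^{-2i\alpha\sqrt k}\,W_\alpha''(t)&=-\alpha^2\rho(k)/k+O(1/k)+iO(k^{-1/2}).\end{aligned}$$

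Now

$$\bar w_k-w_k=-(w_k-2w_{k-1}+w_{k-2})-(1-\beta_k)(w_{k-1}-w_{k-2}).$$

The two differences are averages of the second and first derivatives over $[k-2,k]$. Using (4), we obtain

$$e^{-2i\alpha\sqrt k}\,\zeta_{k,\alpha}=(1-b/\sqrt k)^2+O(1/k)+iO(k^{-1/2})\qquad(k>b^2).\tag{A.1}$$

For $k\le b^2$, we have $\zeta_{k,\alpha}=0$. Since $(1-b/\sqrt k)^2\le1-b/\sqrt k$ for $k>b^2$, a sufficiently large $b$ ensures $|\zeta_{k,\alpha}|<1$ for every $k$.

Fix such a $b$. From now on all constants are absolute. Put $q_{k,\alpha}=1-|\zeta_{k,\alpha}|>0$. By (A.1), as $k\to\infty$,

$$q_{k,\alpha}=\frac{2b}{\sqrt k}+O(1/k),\qquad\frac{2b}{q_{k,\alpha}}=\sqrt k+O(1),\qquad\arg\zeta_{k,\alpha}=2\alpha\sqrt k+O(k^{-1/2}).\tag{A.2}$$

*Step 2: the affine functions.* For $w=(w^{(\alpha)})_\alpha\in\mathbb C^2$, define

$$\ell_k(w)=\sum_\alpha\alpha^2\Big(\langle\zeta_{k,\alpha},w^{(\alpha)}\rangle-\frac{4b^2}{q_{k,\alpha}}\Big).$$

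These functions have the required bounded gradients, and $\ell_k(0)\to-\infty$. Put

$$\Delta(j,k)=3\big(\rho(j)-4b\sqrt{\rho(j)}\big)-\ell_k(w_j).$$

Since $\sum_\alpha\alpha^2=3$, completing the square gives

$$\Delta(j,k)=\sum_\alpha\alpha^2\Big[\rho(j)|\zeta_{k,\alpha}|-\langle\zeta_{k,\alpha},W_\alpha(j)\rangle+q_{k,\alpha}\Big(\sqrt{\rho(j)}-\frac{2b}{q_{k,\alpha}}\Big)^2\Big].\tag{A.3}$$

Each bracket is the sum of a nonnegative angular term and a nonnegative radial term. For $j=k$, (A.2) and $\sqrt{\rho(j)}=\sqrt j+O(1)$ show that both are bounded. Thus

$$C_0:=\max\Big\{1,\sup_j\Delta(j,j)\Big\}<\infty.$$

This proves (i). It also proves (ii), because

$$\ell_j(w_j)-\ell_k(w_j)=\Delta(j,k)-\Delta(j,j).$$

*Step 3: absence of close returns.* It remains to show that $\Delta(j,k)\ge C_0+1$ whenever $k$ and $|j-k|$ are both large. Put $u=\sqrt j-\sqrt k$.

If $|u|\ge k^{1/3}$, the radial terms in (A.3) give

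$$\Delta(j,k)\ge ck^{-1/2}(|u|-C)_+^2\ge c'k^{1/6}$$

for large $k$.

Suppose instead that $|u|<k^{1/3}$. For large $k$ we then have $\rho(j)|\zeta_{k,\alpha}|\ge k/2$. Let $d(x)$ denote the distance from $x$ to the integers. Using $1-\cos(2\pi x)\ge8d(x)^2$ and (A.2), the angular terms give

$$\Delta(j,k)\ge ck\Big(\max_\alpha d(\alpha u/\pi)-Ck^{-1/2}\Big)_+^2.\tag{A.4}$$

We claim that, for $x\ne0$,

$$\max\{d(x),d(\sqrt2x)\}\ge\tfrac1{20}\min\{|x|,1/|x|\}.\tag{A.5}$$

This is immediate for $|x|\le1/2$. Otherwise, let $n\ne0$ be an integer nearest to $x$, so that $|n|\le2|x|$. Since $|2n^2-m^2|\ge1$ for every integer $m$, we have $d(\sqrt2n)\ge1/(4|n|)$. Combining this with $d(\sqrt2n)\le d(\sqrt2x)+\sqrt2\,d(x)$ proves (A.5).

For $1\le|u|<k^{1/3}$, (A.4) and (A.5) give $\Delta(j,k)\ge ck^{1/3}$ for large $k$. For $|u|<1$, we have $|u|\ge|j-k|/(3\sqrt k)$, and they give

$$\Delta(j,k)\ge c(|j-k|-C)_+^2.$$

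Choosing $k_1$ and an even $P$ sufficiently large proves (iii). □

## References

[1] Y. Sun, L. Lei, X. Li, M. Li, G. Kuang, A robust recovery algorithm with smoothing strategies, Neurocomputing 371 (2020) 51–66.

[2] A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009) 183–202.

[3] O. Devolder, F. Glineur, Y. Nesterov, First-order methods of smooth convex optimization with inexact oracle, Math. Program. 146 (2014) 37–75.

[4] A.S. Nemirovskii, Y.E. Nesterov, Optimal methods of smooth convex minimization, USSR Comput. Math. Math. Phys. 25 (2) (1985) 21–30.

[5] Y. Nesterov, Universal gradient methods for convex optimization problems, Math. Program. 152 (2015) 381–404.

[6] M. Schmidt, N. Le Roux, F. Bach, Convergence rates of inexact proximal-gradient methods for convex optimization, in: Advances in Neural Information Processing Systems, 2011.

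[7] S. Salzo, The iterates of FISTA converge even under inexact computations and stochastic gradients, 2025, arXiv:2511.12665.

[8] L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016) 57–95.

[9] B. Goujaud, A. Dieuleveut, A. Taylor, Counter-examples in first-order optimization: a constructive approach, IEEE Control Syst. Lett. 7 (2023) 2485–2490.

[10] R.T. Rockafellar, Characterization of the subdifferentials of convex functions, Pacific J. Math. 17 (1966) 497–510.

[11] A.B. Taylor, J.M. Hendrickx, F. Glineur, Exact worst-case performance of first-order methods for composite convex optimization, SIAM J. Optim. 27 (2017) 1283–1313.

[12] B. Xin, Q. Deng, Optimal first-order methods for a class of structured Hölder-smooth problems, 2026, arXiv:2610.21595.
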